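# What Remote Execution Gains: Speedup Bounds for Federated Scheduling of Heavy Parallel Tasks with Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under federated scheduling, the DPCP-p protocol lets a parallel task execute critical sections outside its own cluster. This paper determines how much processor speed that freedom can be worth. We consider heavy implicit-deadline DAG tasks on $m$ processors, whose critical sections are non-nested, have known positions in the DAG, and are no longer than any period. There are task sets that DPCP-p schedules at unit speed, while every federated scheduler with local execution needs speed $\Omega(m)$, and this order is tight. If critical-section lengths differ by a factor of at most $\Delta\le m$, the largest advantage of optimal remote execution over optimal local execution is

$$\Theta\left(\frac{\log m}{\log\log m}\Big(1+\frac{\log\Delta}{\log\log m}\Big)\right).$$

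The same two bounds give the speedup factor of optimal federated scheduling against global scheduling, wherever critical sections may execute. In particular, this factor, which is at most 2 without locks, is unbounded even if all critical sections have the same length.

## I. Introduction

Federated scheduling gives each heavy parallel task a cluster of dedicated processors. For independent implicit-deadline tasks, this isolation costs a factor of at most 2 in speed [1].

When tasks share resources, a critical section can execute locally, on the cluster of its task [2], [3], or remotely, on a processor that hosts the resource [4]. Yang, Chen, Jiang, Guan and Lei [5] brought remote execution to federated scheduling with DPCP-p. One of their motivations is that dedicated clusters can leave nearly half of the platform unused, and that remote requests can recover some of this capacity.

This raises a quantitative question: *how much can remote execution gain over the best local execution, and does it recover what federation loses?* The capacity argument suggests that both the gain and the loss are constant factors. We show that neither is, for two reasons unrelated to idle capacity.

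First, locks can force tasks to take turns, and a task confined to its cluster makes every turn longer. This yields a gain of $\Theta(m)$, which DPCP-p itself attains. The construction uses critical sections of very different lengths.

Second, tasks may avoid each other's locks only while they advance in step. Bursts of parallel work push tasks on small clusters out of step. We prove that no scheduler can cheaply realign them when bursts occur on many time scales. This yields a gain of $\Theta(\log m/\log\log m)$ with equal lengths, attained by a table-driven remote scheduler.

Non-critical work can trigger both effects too, and remote execution cannot move such work. The worst-case loss of federation therefore has the same order with or without remote execution. To our knowledge, super-constant lower bounds against all federated schedulers were previously known only for deadlines shorter than periods [6].

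## II. System Model and Terminologies

There are $n$ sporadic tasks and $m$ identical processors. Overheads are ignored, and $\log$ is to base 2.

**Parallel Tasks.** Task $\tau_i$ is a directed acyclic graph (DAG) with total worst-case execution time (WCET) $C_i$. Its minimum inter-arrival time and relative deadline both equal $T_i$. Every task is *heavy* at unit speed: $U_i=C_i/T_i>1$. The *length* of a vertex is its WCET. Subgraphs are *in series* if every vertex of one precedes every vertex of the next.

**Shared Resources.** Each vertex is either non-critical or one critical section on one resource. This is more specific than the model of [5], where only request counts per vertex are given. The *holding interval* of a critical section runs from its start to its finish, including preemptions. Holding intervals on the same resource are disjoint.

Let $L_{\min}$ and $L_{\max}$ be the extreme lengths of critical sections. We assume $L_{\max}\le\min_iT_i$. A *round* on a set of resources consists of parallel critical sections of equal length, one on each resource.

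**Scheduling.** We compare four classes of schedulers.

- A *global* scheduler may execute any vertex anywhere.
- A *federated* scheduler gives $\tau_i$ a fixed cluster of $m_i\ge1$ processors and executes its non-critical vertices there. Critical sections may execute anywhere.
- A *local* scheduler is federated and also executes the critical sections of $\tau_i$ on its cluster.
- A *remote* scheduler is federated and binds each resource used by several tasks to one processor. Other resources are used locally, as in [5].

Clusters are disjoint, except that tasks with $m_i=1$ may share a processor, since higher speed can make them light. Feasible heavy task sets have $n\le m$, so

$$\sum_i m_i\le2m\qquad\text{and hence}\qquad\sum_i\frac1{m_i}\ge\frac{n^2}{2m}.\tag{1}$$

A class *schedules* a task set if some online scheduler in the class, possibly designed for that set, meets all deadlines for all legal arrivals and execution times.

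Consider task sets with $L_{\max}/L_{\min}\le\Delta$. Let $S_{\rm rem}(m,\Delta)$ be the supremum of the speed needed by local schedulers, over sets that remote schedulers schedule at unit speed. Define $S_{\rm fed}(m,\Delta)$ likewise for federated against global schedulers.

**Theorem 1.** *In the above model, as $m\to\infty$, both $S_{\rm rem}(m,\infty)$ and $S_{\rm fed}(m,\infty)$ are $\Theta(m)$. Uniformly for $1\le\Delta\le m$, both $S_{\rm rem}(m,\Delta)$ and $S_{\rm fed}(m,\Delta)$ are $\Theta(\Psi)$, where*

$$\Psi=\frac{\log m}{\log\log m}\Big(1+\frac{\log\Delta}{\log\log m}\Big).$$

The lower bounds are Theorems 2–4, and the upper bounds follow from Theorem 5.

In each lower bound, all tasks have the same period $T$. We release one job of each task at time 0 and let every vertex execute for its WCET, so the bounds also apply to clairvoyant schedulers. We treat speed $s$ as unit speed with deadline $sT$.

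## III. Lower Bounds for Arbitrary Lengths

In this section, $m\ge16$, $w=\lfloor m/2\rfloor$, $n=\lfloor m/8\rfloor$ and $T=3n$. Note that $w>T$.

### A. DPCP-p against Local Execution

**Theorem 2.** *There is a task set that DPCP-p schedules at unit speed and for which every local scheduler needs speed $\Omega(m)$.*

*Proof.* There are $w$ resources. Let $L_i=(8w)^{-i}$. Task $\tau_i$ consists of $1/L_i$ rounds in series, each of length $L_i$ and on all resources. Thus $C_i=w>T$.

*DPCP-p.* Give each resource its own host processor, and include a processor that is not a host in each cluster. Let priorities decrease with $i$. With one resource per host, DPCP-p serves the requests of each host non-preemptively in priority order. A request therefore waits for at most one lower-priority request.

Charge each instant at which some job is pending to the pending job of highest priority. In a round of $\tau_i$, the request that finishes last is pending throughout the round. At an instant charged to $\tau_i$, its host executes either that request or the single lower-priority request that blocks it. Hence a round is charged at most $2L_i$, and a job at most 2.

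Each task releases at most one job in the first $T$ time units of a busy interval. The interval therefore ends within $2n<T$, and all deadlines are met.

*Local execution.* Let $E_i$ be the union of the holding intervals of $\tau_i$. The tasks $\tau_1,\dots,\tau_{i-1}$ have at most $\sum_{h<i}w/L_h\le1/(4L_i)$ holding intervals. No complete round of $\tau_i$ fits inside one of them, because a round needs every resource. So $\tau_i$ works on at most two rounds in each, and executes at most $2wL_i/(4L_i)=w/2$ work in their union.

The remaining work executes at rate at most $m_i$. Thus $|E_i\setminus\bigcup_{h<i}E_h|\ge w/(2m_i)$. These sets are disjoint, so (1) gives $sT\ge wn^2/(4m)$. Hence $s\ge wn/(12m)=\Omega(m)$. ∎

### B. Federated against Global Scheduling

To defeat remote execution as well, we let non-critical work control the rate at which requests are issued.

**Theorem 3.** *There is a task set that is globally schedulable at unit speed and for which every federated scheduler needs speed $\Omega(m)$.*

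*Proof.* There is a resource $\ell_{i,c}$ for each $1\le i\le n$ and $1\le c\le w$. Order these pairs lexicographically. Let $L_{i,c}=32^{-((i-1)w+c)}$ and $\delta=L_{n,w}$.

Task $\tau_i$ has a *spine* of $1/\delta$ stages in series. A stage consists of $w$ parallel non-critical vertices of length $\delta$, followed by a chain of critical sections of length $\delta/(nw)$, one on each $\ell_{h,c}$ with $h<i$.

For each $c$, divide the spine into $1/L_{i,c}$ equal *parts*. Attach to each part a *side section* of length $L_{i,c}$ on $\ell_{i,c}$, which succeeds the previous part and precedes the next one. Then $C_i\ge2w>T$.

A job alone finishes in time 2, using $w$ processors for the spine and one processor for each $c$. Executing whole jobs in FIFO order thus gives response times of at most $2n<T$.

Now take a federated schedule. Let $F_i$ be the set of times at which a side section of $\tau_i$ holds its lock and no side section of an earlier task does. We claim that $|F_i|\ge w/(4m_i)$. Suppose otherwise.

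Fix $c$ and write $L=L_{i,c}$. The pairs before $(i,c)$ have at most $1/(16L)$ side sections. Their endpoints cut the union of their holding intervals into at most $1/(8L)$ pieces. If $p$ side sections on $\ell_{i,c}$ execute in a piece, at least $p-2$ complete parts of the spine execute inside that piece.

A piece within a holding interval of an earlier task contains no complete part, since every stage needs the held resource. All other pieces lie in $F_i$, where $\tau_i$ executes less than $w/4$ non-critical work. A part has $wL$ such work, so these pieces contain fewer than $1/(4L)$ complete parts.

Hence fewer than $2/(8L)+1/(4L)=1/(2L)$ side sections on $\ell_{i,c}$ execute in any piece. The others occupy a subset of $F_i$ of measure at least $1/2$, and these subsets are disjoint for different $c$. So $|F_i|\ge w/2$, a contradiction.

The sets $F_i$ are disjoint. By (1), $sT\ge wn^2/(8m)$, and $s=\Omega(m)$. ∎

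## IV. Lower Bounds for Comparable Lengths

Let $1\le\Delta\le m$, with $m$ sufficiently large. Put

$$d=\Big\lfloor\frac{\log m}{16\log\log m}\Big\rfloor,\qquad g=\max\Big\{1,\Big\lfloor\frac{\log\Delta}{12\log\log m}\Big\rfloor\Big\},$$

$$P=gd,\qquad n=4P^4,\qquad K=nP.$$

Then $P=\Theta(\Psi)$ and $P\le\log^2m$. Consequently $P^{8d}\le m$, and $K^g\le\Delta$ whenever $g\ge2$. Define $\Lambda_0=1$ and, for the *levels* $j=1,\dots,P$,

$$\lambda_j=nP\Lambda_{j-1},\qquad\Lambda_j=4\binom n{P^2}\lambda_j.$$

Let $H=\Lambda_P$, so that $\ln H\le P^4$. There are $m$ resources, and each task passes through *phases* with indices $x=1,\dots,H$.

### A. Phases

Phases with the same index will be compatible, while phases with different indices will conflict. At each index, we label each resource either as *free* or with a pair $(i,c)$, where $1\le i\le n$ and $1\le c\le g$.

**Lemma 1.** *There is a labelling with the following property. Given any $P$ distinct indices and prescribed pairs at $d$ of them, some resource has the prescribed labels at these $d$ indices and is free at the other $P-d$.*

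*Proof.* Choose labels independently, giving each pair probability $1/(2Png)$. A resource meets a given requirement with probability at least

$$(2Png)^{-d}\big(1-\tfrac1{2P}\big)^P\ge P^{-7d}.$$

There are at most $(H(ng+1))^P\le\exp(2P^5)$ requirements. Since $m\ge P^{8d}$, the probability that some requirement is unmet is at most $\exp(2P^5-P^d)<1$. ∎

Phase $(i,x)$ consists of $g$ parallel *strands*. Strand $c$ has $K^{c-1}$ rounds in series, each of length $K^{1-c}$, on the resources labelled $(i,c)$ at $x$. If $c\ge2$, we insert after each of these rounds a *probe*: a round of length $K^{-g}$ on all resources that are free at $x$. For $g=1$, a phase is just one round of unit length.

**Lemma 2.** *(a) The $n$ phases with a common index can be executed in time 2, with each resource bound to its own processor.*

*(b) No $P$ phases with distinct indices can all be executed within an interval shorter than $P/2$, on any number of processors.*

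*Proof.* (a) Give each round of strand $c$, together with its probe, a period of length $2K^{1-c}$. Execute the round in the first half, where it needs only resources private to the strand. For the probes, cut time into slots of length $K^{-g}$ and give each of the $ng\le K$ strands its own slot out of every $K$. The second half of each period contains such a slot.

(b) Split the phases into groups $X_1,\dots,X_g$ of size $d$. By Lemma 1, there is a resource $q_c$ that is used by strand $c$ of every phase in $X_c$ and is free at the indices of the other groups. These $d$ strands have total work $d$ on $q_c$. Let $E_c$ be the union of their holding intervals on $q_c$.

For $c\ge2$, the sets $E_1,\dots,E_{c-1}$ consist of at most $2dK^{c-2}$ holding intervals. During one of them, each of the $d$ strands executes at most one section on $q_c$, because consecutive sections are separated by a probe of the held resource. Their work on $q_c$ during these intervals is thus at most

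$$2dK^{c-2}\cdot d\cdot K^{1-c}=2d^2/K\le d/2.$$

Work on $q_c$ is sequential, so $|E_c\setminus\bigcup_{c'<c}E_{c'}|\ge d/2$ for every $c$. Summing gives $gd/2=P/2$. ∎

### B. Bursts

For each level $j$, cut the indices into consecutive *stretches* of size $\lambda_j$ and *blocks* of size $\Lambda_j$. List all subsets of $P^2$ tasks and assign them cyclically to the stretches. Each quarter of a block then receives every subset exactly once.

Each task in the subset of a stretch gets a *burst* at the first index of that stretch. The burst consists of $4P\lambda_j/n$ rounds in series, each of unit length and on all $m$ resources.

*Step* $x$ of $\tau_i$ consists of its bursts at index $x$, followed by phase $(i,x)$, all in series. Task $\tau_i$ consists of its $H$ steps in series and has period $T=6H$. Call this task set $\tau$. Let $\tau'$ be the same set with every burst vertex made non-critical. Both sets satisfy $L_{\max}/L_{\min}\le\Delta$ and $L_{\max}\le T$.

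**Lemma 3.** *All tasks are heavy. At unit speed, a remote scheduler schedules $\tau$ and a global scheduler schedules $\tau'$.*

*Proof.* Level $j$ has $(H/\lambda_j)\cdot P^2\cdot4P\lambda_j/n=H/P$ burst rounds, so there are $H$ in total. By symmetry, each task has $H/n$ of them. Thus $U_i\ge m/(6n)>1$.

Bind each resource to its own processor. For $x=1,\dots,H$, execute the burst rounds at index $x$ one after another, and then the $n$ phases by Lemma 2(a). This table has length $3H$. Repeat it forever, and let each job wait for the next repetition. The response time is at most $6H$. The same table serves $\tau'$. ∎

### C. Loss of Alignment

Fix a local schedule of $\tau$ or a federated schedule of $\tau'$. In both cases, bursts execute on the cluster of their task. Call $\tau_i$ *narrow* if $m_i\le4m/n$. By (1), at least $n/2$ tasks are narrow. A narrow task needs time at least $P\lambda_j$ for a burst of level $j$.

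For Lemmas 4 and 5, suppose that all jobs finish by time $PH/2000$.

Let $t_i(x)$ be the finishing time of step $x$ of $\tau_i$, with $t_i(0)=0$. The task *spends* $t_i(v)-t_i(u)$ on the index interval $(u,v]$. Put $r=P/5$, and call $\tau_i$ *quick at $x$* if $t_i(x)-t_i(x-1)\le r$. Let $\nu(x)$ be the number of distinct values $\lfloor t_i(x)/r\rfloor$ among tasks that are quick at $x$.

An index $x$ is *marked at level $j$* if $\nu(x)\ge P/2$, or if two tasks $\tau_a,\tau_i$ that are quick at $x$ satisfy

$$\lambda_j<|t_a(x)-t_i(x)|\le P\Lambda_j.\tag{2}$$

We count the marks in two ways.

**Lemma 4.** *The total number of marks over all levels is at most $0.006\,PH$.*

*Proof.* Quick steps with the same value of $\lfloor t_i(x)/r\rfloor$ lie in an interval of length $2r<P/2$. By Lemma 2(b), they have fewer than $P$ distinct indices. Hence

$$\sum_x\nu(x)\le P\Big(\frac{PH}{2000r}+1\Big)\le0.003\,PH.$$

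It remains to show that $x$ has at most $2\nu(x)$ marks. This is clear if $\nu(x)\ge P/2$. Otherwise, sort the times $t_i(x)$ of the quick tasks. A pair satisfying (2) forces a gap between consecutive times whose size lies in

$$(\lambda_j/n,\;P\Lambda_j]=(P\Lambda_{j-1},\;P\Lambda_j].$$

These ranges are disjoint for different $j$ and lie above $r$. So $\nu(x)$ is at least the number of marks of $x$. ∎

The next proof uses a standard covering fact: *a finite family of intervals has a pairwise disjoint subfamily covering at least half of its union.* To see this, order a minimal subcover from left to right and take either its odd or its even members.

**Lemma 5.** *At every level, at least $H/32$ indices are marked.*

*Proof.* Fix a level, drop its subscript, and put $\theta=P/500\ge1$. Each task spends more than $\theta\Lambda$ on at most a quarter of the blocks. Thus, on at least half of the blocks, at least half of the narrow tasks spend at most $\theta\Lambda$.

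Fix such a block $X=(x_0,x_1]$. It suffices to mark $\Lambda/16$ of its indices. There are at least $n/4=P^4$ narrow tasks that spend at most $\theta\Lambda$ on $X$. Group them by the value of $\lfloor t_i(x_0)/(\theta\Lambda)\rfloor$.

*Case I: there are at least $3P$ groups.* Choose $P$ tasks, one from every third group in sorted order. At each index of $X$, their finishing times differ pairwise by at least $\theta\Lambda\ge r$. Each fails to be quick at no more than $\theta\Lambda/r=\Lambda/100$ indices of $X$. Therefore $\nu(x)\ge P/2$ for at least half of the indices of $X$.

*Case II: there are fewer than $3P$ groups.* Some group $S$ then has at least $8P^2$ tasks. Its members satisfy the upper inequality in (2) throughout $X$, since $2\theta\Lambda\le P\Lambda$.

Fix $\tau_a\in S$. Call a stretch $Y\subseteq X$ *calm* if $\tau_a$ spends at most $16\theta|J|$ on every index interval $J$ with $Y\subseteq J\subseteq X$. By the covering fact, stretches that are not calm contain at most $2\theta\Lambda/(16\theta)=\Lambda/8$ indices.

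In the middle half of $X$, the fraction of stretches whose subset misses $S$ is at most

$$(1-|S|/n)^{P^2}\le e^{-2}<1/4.$$

Hence at least $\Lambda/4$ indices belong to calm stretches in the middle half in which some member of $S$ has a burst of this level.

Take such a stretch $Y=(y_0,y_1]$ and such a member $\tau_i$. Call $x\in[x_0,x_1]$ *close* if $|t_i(x)-t_a(x)|\le\lambda$. Let $u$ be the last close index at or before $y_0$, or $x_0$ if none exists. Let $v$ be the first close index at or after $y_1$, or $x_1$ if none exists. Put $J=(u,v]$.

If $u$ and $v$ are both close, $\tau_i$ spends at most $16\theta|J|+2\lambda\le18\theta|J|$ on $J$. Otherwise $|J|\ge\Lambda/4$, and it spends at most $\theta\Lambda\le4\theta|J|$. In either case its burst gives $P\lambda\le18\theta|J|$, that is, $\lambda\le0.036|J|$.

All close indices of $J$ lie in $Y\cup\{v\}$, so there are at most $2\lambda\le0.072|J|$ of them. At most $(16+18)\theta|J|/r=0.34|J|$ indices of $J$ have $\tau_a$ or $\tau_i$ not quick. Every other index is marked by (2). Thus at least half of $J$ is marked.

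The intervals $J$ obtained in this way cover at least $\Lambda/4$ indices. A disjoint subfamily covers at least $\Lambda/8$, so at least $\Lambda/16$ indices are marked. ∎

**Theorem 4.** *For sufficiently large $m$ and $1\le\Delta\le m$, both $S_{\rm rem}(m,\Delta)$ and $S_{\rm fed}(m,\Delta)$ are at least $P/12000=\Omega(\Psi)$.*

*Proof.* Use $\tau$ and $\tau'$, which are schedulable by Lemma 3. At speed $s\le P/12000$, the rescaled deadline $6sH$ is at most $PH/2000$. If it were met, Lemmas 4 and 5 would give $PH/32\le0.006\,PH$, a contradiction. ∎

## V. Upper Bounds with Local Execution

We use two published results.

- **List scheduling [7].** A DAG with total work $C$ and longest path $L$ has a non-preemptive schedule of length at most $L+C/k$ on $k$ processors.
- **Rounding [8].** Suppose that items are fractionally assigned to bins. Each item can be moved entirely to a bin holding a positive fraction of it, so that each load grows by at most the largest item size.

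The random delays and the hierarchy of cells below follow job-shop algorithms [9], [10]. Different periods require an additional step, since the hyperperiod is too long for a union bound. We let each task skip the windows that shorter-period tasks have congested.

**Theorem 5.** *Consider a task set in the model of Section II, and let $\Delta=L_{\max}/L_{\min}$. Let $b$ be the least integer with $b!>2m\Delta$, and let $\gamma=1+\lfloor\log_b\Delta\rfloor$. If synchronous periodic arrivals with WCET execution have a feasible global schedule at unit speed, then a local scheduler with disjoint clusters schedules the sporadic task set at speed*

$$\min\{m+1,\;120(2b\gamma+1)\}.$$

*Proof.* Let $u_{i,q}$ be the work of one job of $\tau_i$ on resource $q$, divided by $T_i$, and let $u_q=\sum_iu_{i,q}$. Feasibility implies $u_q\le1$ and $\sum_qu_q\le\sum_iU_i\le m$. Give $\tau_i$ a cluster of $m_i=\lfloor U_i\rfloor\ge U_i/2$ processors.

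*The bound $m+1$.* Execute only one vertex in the whole system at a time, on its own cluster. Choose it by earliest deadline, without preempting critical sections. Suppose that a deadline is missed, and take the maximal preceding interval during which jobs with that or an earlier deadline are pending. Its length $t$ is at least $\min_iT_i$. The demand of those jobs, plus one blocking section, is at most $mt+L_{\max}\le(m+1)t$, a contradiction.

The second bound takes four steps. Normalize $L_{\min}=1$.

*Step 1: templates.* Add edges to the DAG of $\tau_i$ that order its sections on each resource as in its first job of the feasible schedule. The longest path is still at most $T_i$. List scheduling on the cluster gives length at most $3T_i$.

Stretch this schedule by a factor of 3 and call it the *template*. It has length at most $9T_i$. A vertex of length $p$ has a *reservation* of length $3p$ on one processor, and reservations for the same resource are disjoint.

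*Step 2: placement.* For $0\le c<\gamma$, a *$c$-cell* is an interval $[zb^c,(z+1)b^c)$ with integer $z$. A *window* is a cell of the largest size, $W=b^{\gamma-1}\le\Delta\le\min_iT_i$. Choose powers of two $Q_i$ with $20T_i\le Q_iW<40T_i$, and process the tasks in non-decreasing order of $Q_i$.

A window is *full* if the midpoint of one of its 0-cells lies in $b$ already placed reservations for the same resource. When $\tau_i$ is processed, the pattern of full windows repeats every $Q_i$ windows. If more than half are full, abort.

Otherwise, temporarily delete the full windows and close the gaps. One period of the shortened axis has length $G\ge10T_i$. Place copies of the template on this axis at spacing $G$, with a uniformly random offset, and restore the deleted windows.

Given all earlier choices, a fixed midpoint lies in a reservation of $\tau_i$ for $q$ with probability at most $3u_{i,q}T_i/G\le u_{i,q}$. Summing over sets of $b$ tasks, it ends up in $b$ reservations for $q$ with probability at most $u_q^b/b!\le u_q/b!$. A fixed window therefore ends up full with probability at most $Wm/b!<1/2$.

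So in some outcome fewer than half of the windows of the common period end up full. Full windows stay full, and thus this outcome did not abort. Fix it. No midpoint lies in more than $b$ reservations for one resource, because a task adds at most one and avoids full windows.

*Step 3: batches.* A critical section has *class $c$* if its length $p$ lies in $[b^c,b^{c+1})$. Its reservation contains at least $3p/b^c-2\ge p/b^c$ whole $c$-cells. Spread its length evenly over these cells.

For each resource, a $c$-cell then has class-$c$ load at most $b^{c+1}$. Round separately for each resource and class, modulo the common period. Each section is now assigned to one cell inside its reservation, and each load is at most $2b^{c+1}$.

Expand the time axis recursively. A $c$-cell becomes a *batch* of length $2b^{c+1}$, followed by the expansions of its $b$ subcells in order. For $c=0$, the batch is instead followed by a unit slot. A window expands to length $(2b\gamma+1)W$.

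In a batch, execute the assigned sections of each resource one after another, each on its reserved processor. In a unit slot, execute the non-critical vertices as reserved in the corresponding 0-cell.

Mutual exclusion holds by construction. Two sections of one task in the same batch have overlapping reservations, so they use different processors. If one vertex precedes another, its reservation is earlier. The expansion preserves the order of disjoint cells and of times within a unit slot, so precedence holds as well.

*Step 4: sporadic arrivals.* A copy of the template of $\tau_i$ starts every $Q_i$ windows and spans at most $Q_i+1$ windows. Assign each job to the first copy whose first window has not begun. Leave unused reserved time idle. The job finishes within

$$3Q_i(2b\gamma+1)W<120(2b\gamma+1)T_i$$

time units of the table. At the stated speed, it finishes before its deadline and before the next job of its task arrives. ∎

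For $\Delta\le m$, we have $b=\Theta(\log m/\log\log m)$ and $b\gamma=O(\Psi)$. Every remote schedule is global and every local schedule is federated. Theorem 5 therefore bounds both $S_{\rm rem}$ and $S_{\rm fed}$, which completes the proof of Theorem 1.

## VI. Discussions

The lower bounds allow any queue order, priority assignment, cluster sizes and deliberate idling. No improvement to a locking protocol or its analysis can remove them.

The constructions are asymptotic. They use many resources and very large DAGs, and the constants in Section IV are large, so they do not predict performance on small platforms. DPCP-p itself attains the gain in Theorem 2. We do not claim that it schedules the task set of Section IV.

Theorem 5 is an existence result. Its table uses a lock order taken from a feasible schedule, and we give no efficient algorithm for finding that order. It does not cover light tasks, nested requests, or requests at unknown positions.

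By monotonicity and Theorem 5, the bound $\Theta(\Psi)$ extends to $\Delta\le m^a$ for any fixed $a$. We do not determine the exact dependence on super-polynomial $\Delta$.

## VII. Related Work

Li et al. [1] introduced federated scheduling and proved the factor 2 for independent implicit-deadline tasks. The closest lower bound is due to Chen [6], who proved $\Omega(\min\{m,n\})$ for constrained deadlines without locks. His tasks also take turns on the whole platform, but the turns arise from geometrically increasing deadlines. Our lower bounds use implicit deadlines and one common period.

Dinh et al. [2] and Jiang et al. [3] analyzed local locking under federated scheduling. Yang et al. [5] compared DPCP-p with these approaches through schedulability experiments, without a speedup bound. For sequential tasks with one request per job, remote execution admits speedup factors of $11-6/(m+1)$ [11] and 6 [12]. Fixing the lock order by added edges, as in Step 1, is the dependency graph approach of Chen et al. [13], who later related multiple critical sections to job shops [14].

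Several of our tools come from shop scheduling. Random delays were used by Leighton, Maggs and Rao [15] and by Shmoys, Stein and Wein [9]. The grouping of lengths in Step 3 and the form of $\Psi$ parallel the upper bound of Goldberg et al. [10]. That jobs with very different operation lengths can barely overlap is an idea of Feige and Scheideler [16], developed by Mastrolilli and Svensson [17]. We use it in Section III and Lemma 2. Lemma 1 is the usual random construction of a covering array, and the estimate for calm stretches is a Hardy–Littlewood maximal inequality. We know of no earlier counterpart to the burst construction or the alignment argument of Section IV.

## VIII. Conclusion

For heavy implicit-deadline DAG tasks in the model of Section II, remote execution can be worth a factor $\Theta(m)$ in speed over local execution. With equal critical-section lengths the factor is $\Theta(\log m/\log\log m)$, and with length ratio at most $\Delta\le m$ it is $\Theta(\Psi)$. Federated scheduling loses the same orders against global scheduling even when critical sections may execute anywhere. A constant speedup factor for such tasks thus requires giving up fixed dedicated clusters for non-critical work as well.
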